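# When Balance Is Not Optimal: D- and A-Optimal Two-Level Designs with Treatment Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many experiments must activate exactly $k$ of $p$ factors in each of $n$ runs. Xie, Lekivetz and Deng (2026) construct such designs (TCARDs) by penalizing unequal replications and unequal pairwise concurrences, with positive weights tuned by simulation. In this work, we ask which weights D- and A-optimality themselves assign, and find that the replication weight is often negative. For $2\le k\le p/2$, all D-optimal designs of large run size are as equally replicated as possible if and only if $p>k^2+(k-1)^2$. For A-optimality the condition is $p>2k^2-k$. Strictly below the first threshold, every balanced incomplete block design with two suitably overlapping runs appended beats all replication-balanced designs of its size, so balance can fail with only $p+2$ runs. We also measure the imbalance when $n$ exceeds a constant multiple of $p^6$. The standard deviation of the optimal replications jumps from below $1$ to order $\sqrt p$ at the threshold. For typical $n$ and $k\ge\sqrt p$ it has order $\max(p/k,\,p^{1/3})$, and the smallest attainable loss is governed by the continued fraction of $(k-1)/(p-2)$.

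**Keywords:** Treatment Cardinality Constraint; Nearly Balanced Design; Exact Optimal Design; Unequal Replication; Continued Fraction.

## 1 Introduction

An experimenter can often switch on only a fixed number of factors at a time. A diallel cross has two parents (Mukerjee, 1997). A survey respondent may report the total of a fixed number of answers (Raghavarao and Federer, 1979). A prompt for a language model may have room for only a few instructions (Xie et al., 2026).

Formally, a TCARD is a matrix $X\in\{0,1\}^{n\times p}$ whose rows sum to $k$. The replications $r_i$ are the diagonal entries of $X^\top X$, and the concurrences $\lambda_{ij}$ are its off-diagonal entries. Their averages are $\bar r=nk/p$ and $\bar\lambda=nk(k-1)/\{p(p-1)\}$. Xie et al. (2026) propose to minimize

$$
\Phi_{\rm BCD}=\frac{w_1}{p}V_1+\frac{w_2}{\binom p2}V_2,\qquad V_1=\sum_i(r_i-\bar r)^2,\quad V_2=\sum_{i<j}(\lambda_{ij}-\bar\lambda)^2, \tag{1}
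$$

with $w_1,w_2>0$. Their target is a nearly balanced design in the sense of Cheng and Wu (1981). Its first requirement, called NB1, is that replications differ by at most one. They relate (1) to $(M,S)$-optimality and to Bayesian D-optimality under a dominant prior. These links do not show whether an ordinary D- or A-optimal TCARD satisfies NB1.

Block design theory suggests that it should, at least for large $n$. The conjecture of John and Mitchell (1977) that optimal block designs are regular graph designs has small counterexamples (Jones and Eccleston, 1980). However, Cheng (1992) proved that, with enough blocks, the D- and A-optimal designs are among the $(M,S)$-optimal ones. Cakiroglu and Cameron (2019) give explicit bounds for such results. The TCARD model observes only block totals, though, and the two models can rank designs differently (Bailey, 2006).

Weighing designs point the other way. The optimal designs of Ehlich (1964) and Wojtas (1964) split the factors into two parity classes. For spring balances, Ábrego et al. (2003) study D-optimality with many weighings, and Ceranka and Graczyk (2018) append a few runs to efficient designs. Those problems leave the row sums free, which favors runs with about half the factors active. They make some imbalance plausible near $k=p/2$, but do not show at which $k$ it begins or how large it becomes.

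This paper answers both questions, in three steps.

1. For $n$ at least a constant multiple of $p^6$, every optimal design exactly minimizes $2V_2+\gamma V_1$ for an explicit $\gamma$, which may be negative. In the same range, all positive weights in (1) have the same minimizers.
2. We find the exact threshold at which optimal designs stop satisfying NB1. Below it, D-optimality violates NB1 two runs past every balanced incomplete block design (BIBD), however small.
3. We determine the typical order of the optimal imbalance, which is unbounded, and its leading constant when $\sqrt p\ll k\ll p^{2/3}$.

Section 2 studies which counts a TCARD can have. Section 3 derives the weights and the thresholds. Section 4 measures the imbalance, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials.

## 2 Algebraic Structure of Count Patterns

We assume $2\le k\le p/2$ throughout. Exchanging zeros and ones preserves $V_1$ and the information matrix, so conclusions about optimal replications transfer to $k>p/2$ with $p-k$ in place of $k$. Write

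$$
b_i=r_i-\bar r,\qquad \operatorname{sd}(X)=\sqrt{\frac{V_1}{p-1}},\qquad \delta=\bar r-\bar\lambda=\frac{nk(p-k)}{p(p-1)},\qquad \Lambda_0=\delta I+\bar\lambda J .
$$

Condition NB1 is equivalent to minimality of $V_1$. It implies $V_1\le p/4$ and $\operatorname{sd}(X)<1$. For real $t$, we write $\|t\|$ for the distance from $t$ to the nearest integer.

### 2.1 Relationship between Patterns and Designs

**Definition 1 (Count pattern).** A *pattern* is a symmetric integer $p\times p$ matrix $\Lambda$ whose diagonal entries $r_i$ and off-diagonal entries $\lambda_{ij}$ satisfy

$$
\sum_i r_i=nk,\qquad \sum_{j\ne i}\lambda_{ij}=(k-1)r_i\quad(1\le i\le p).
$$

Every $X^\top X$ is a pattern, and $V_1$, $V_2$ and NB1 make sense for all patterns. Our large-sample results assume

$$
n\ge Kp^6, \tag{2}
$$

where $K$ is a sufficiently large absolute constant.

**Proposition 1 (Realization).** *Assume (2). If $\Lambda$ is a pattern and all entries of $\Lambda-\Lambda_0$ are at most $\sqrt n$ in absolute value, then $\Lambda=X^\top X$ for some TCARD $X$.*

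The proof uses the trades behind the integral designs of Graver and Jurkat (1973) and Wilson (1973). Planting them in a random design keeps the bound on $n$ polynomial, uniformly in $k$.

**Proposition 2 (Positive weights are interchangeable).** *Assume (2). Some TCARD minimizes $V_1$ and $V_2$ simultaneously. Hence the minimizers of $\Phi_{\rm BCD}$ are the same for all $w_1,w_2>0$, and they satisfy NB1.*

### 2.2 The Cost of Rounding

Once the replications are chosen, the natural target for $\lambda_{ij}$ is no longer $\bar\lambda$. Put

$$
\xi=\frac{k-1}{p-2},\qquad m(r)=\frac{\bar\lambda}{2}+\xi(r-\bar r),\qquad m_i=m(r_i).
$$

Note that $k/(2p)\le\xi\le k/p$. Since $\sum_{j\neq i}(m_i+m_j)=(k-1)r_i$, the residuals $\rho_{ij}=\lambda_{ij}-m_i-m_j$, $i\ne j$, have zero row sums. Therefore

$$
2V_2=R+2(p-2)\xi^2V_1,\qquad\text{where } R=\sum_{i\ne j}\rho_{ij}^2 . \tag{3}
$$

The term $R$ is the price of requiring integer concurrences. The next two lemmas bound it from both sides.

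**Lemma 1.** *Every integer vector $r$ with sum $nk$ is the diagonal of a pattern with*
$$R\le\sum_{i\ne j}\|m_i+m_j\|+4p .$$

**Lemma 2.** *For every pattern there are $\tau\in\{0,\frac12\}$ and reals $\epsilon_i$ with $m_i-\epsilon_i\in\tau+\mathbb Z$ and $\sum_i\epsilon_i^2\le10R/p$. Moreover,*
$$R\ge\frac p{300}\sum_i\|2m_i\| .$$

Under NB1 there is no freedom in the $m_i$, and $R$ is usually of order $p^2$. Unequal replications can move every $m_i$ close to an integer and remove most of this cost.

## 3 Optimality Criteria

Under the main-effects model with an intercept, the information matrix is $C=X^\top X-rr^\top/n$, and $C\mathbf 1=0$. Let $\mu_1,\dots,\mu_{p-1}$ be its eigenvalues on $\mathbf 1^\perp$. A design is D-optimal or A-optimal if it minimizes, respectively,

$$
L_D=2\delta^2\sum_i\log\frac{\delta}{\mu_i},\qquad L_A=\delta^2\sum_i\Big(\frac{\delta}{\mu_i}-1\Big).
$$

Both losses vanish for a BIBD and are infinite if some $\mu_i=0$. A statement without the subscript $D$ or $A$ applies to each criterion.

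### 3.1 The Weights Implied by D- and A-Optimality

Define $\beta=k(k-1)/(p-1)$ and

$$
\gamma_D=1-2\beta,\qquad \gamma_A=1-\beta-\frac{k^2}{p},\qquad Q=2V_2+\gamma V_1 . \tag{4}
$$

Let $Q^*$ be the minimum of $Q$ over all patterns.

**Theorem 1.** *Assume (2). Every optimal TCARD $X$ satisfies $Q(X)=Q^*$ and $|L(X)-Q^*|<p^{-2}$.*

Thus a criterion based only on the counts is exact, with weight ratio $w_1/w_2=\gamma/(p-1)$. This ratio is negative, for both criteria, at ten of the twelve pairs $(p,k)$ in the simulation plan of Xie et al. (2026).

*Remark.* Xie et al. show that the centered $\mathrm{UE}(s^2)$ criterion is proportional to $2V_2+\frac12(p-4k+3)V_1$, and they regard a negative coefficient as a defect. At $k=p/2$ that coefficient differs from $\gamma_D$ by only $1/\{2(p-1)\}$.

### 3.2 The Threshold for Replication Balance

The sign change in (4) has a simple explanation. Two runs appended to a BIBD contribute orthogonal information when they share $\beta$ active factors, whereas NB1 forces them to share none. Once $\beta>1/2$, sharing one factor is better. The next theorem shows that no other design satisfying NB1 can recover the difference. It does not assume (2).

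**Theorem 2.** *Suppose that $p\le k^2+(k-1)^2$ and that a BIBD with $p$ treatments and $n_0$ blocks of size $k$ exists. Form $X^+$ by appending two runs with exactly $\lfloor\beta+\frac12\rfloor$ active factors in common. Then $X^+$ violates NB1, and*
$$L_D(X^+)\le L_D(X)$$
*for every TCARD $X$ with $n_0+2$ runs that satisfies NB1. The inequality is strict if $p<k^2+(k-1)^2$.*

For a symmetric BIBD, $\beta$ is the common concurrence, so $\beta\ge1$. Every such design therefore gives a case with $n=p+2$ in which no D-optimal design satisfies NB1.

**Example 1 ($(p,k,n)=(7,3,9)$).** For fixed $(n,p,k)$, the product $\prod_i\mu_i$ is proportional to $\det X^\top X$. Appending two disjoint triples to the Fano plane gives a nearly balanced design with replications $(4,4,4,4,4,4,3)$ and determinant $2160$. By inequality (A.5) below, this is the largest value under NB1. Appending two triples that share a factor gives replications $(5,4,4,4,4,3,3)$ and determinant $2304$.

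**Theorem 3 (Sharp threshold).** *Let $p_D=k^2+(k-1)^2$ and $p_A=2k^2-k$. For either criterion, the following are equivalent.*

*(a) $p$ exceeds the corresponding threshold $p_D$ or $p_A$.*

*(b) For all sufficiently large $n$, every optimal TCARD satisfies NB1.*

*(c) For all $n\ge Kp^6$ and all $w_1,w_2>0$, every optimal TCARD minimizes $\Phi_{\rm BCD}$.*

Since NB1 is equivalent to maximality of $\operatorname{tr}C$, the analogue of Cheng's (1992) theorem fails for TCARDs when (a) fails.

## 4 The Size of the Optimal Imbalance

### 4.1 The Jump at the Threshold

Let $\theta=\|\bar\lambda\|\in[0,\frac12]$.

**Theorem 4.** *Assume (2), and let $X$ be optimal.*

*(i) If $\gamma<0$, then*
$$\operatorname{sd}(X)\ge\frac{\theta(p-1)}{3(k-1)}-2 .$$

*(ii) Let $p\to\infty$ with $k/\sqrt p\to\infty$ and $k/p^{2/3}\to0$. Then, uniformly in $n$,*
$$
\operatorname{sd}(X)=\frac pk\Big(\frac{\sqrt{\theta(2-\theta)}}{2}+o(1)\Big),\qquad L(X)=\frac{p^3}{k^2}\Big(\frac{\theta(2-\theta)}4+o(1)\Big),
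$$
*while every design satisfying NB1 has $L\ge p^2\{\theta(1-\theta)-o(1)\}$.*

The bound in (i) does not weaken as $\gamma$ approaches zero. At $p=p_D+1$, every D-optimal design has $\operatorname{sd}(X)<1$. At $p=p_D-1$ with $\theta\ge1/4$, the standard deviation is at least of order $\sqrt p$.

### 4.2 Connection to Continued Fractions

One extra replication moves $m_i$ by $\xi$. For $k$ beyond $p^{2/3}$ this step is too coarse to stop near the closest integers, and it can pay to travel further for a closer hit. Define

$$
\psi=\min_q\Big(q^2+\frac pq\Big),
$$

where $q$ runs over the denominators of the continued fraction convergents of $\xi$, including $q=1$. Then $p^{2/3}\le\psi\le p+1$.

**Theorem 5.** *Assume (2), and let $X$ be optimal.*

*(i) We have $L(X)\le8p\psi$ and $\operatorname{sd}(X)\le7\sqrt\psi$.*

*(ii) For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $p$ be sufficiently large in terms of $\varepsilon$, and let $\gcd\{p-1,k(k-1)\}\le\sqrt p$. If $n$ avoids a set containing at most a proportion $\varepsilon$ of the residue classes modulo $p(p-1)$, then*
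$$
L(X)\ge c_\varepsilon p\psi,\qquad \operatorname{sd}(X)\ge c_\varepsilon\frac p\psi-1,\qquad\theta\ge c_\varepsilon,
$$
*and every design satisfying NB1 has $L\ge c_\varepsilon p^2$.*

By (i), the order $\sqrt p$ reached at the threshold is the largest possible. The divisor condition in (ii) holds for every $k$ when $p-1$ is prime, and for almost every $k$ in general.

**Corollary 1 (Typical behavior).** *For every $\varepsilon>0$ there is $M_\varepsilon$ such that the following holds for all large $p$ and all $k_0\in[\sqrt p,\,p/4]$. Choose an integer $k\in[k_0,2k_0]$ and a residue class modulo $p(p-1)$ independently and uniformly, and put $s=\max(p/k,\,p^{1/3})$. With probability at least $1-\varepsilon$, for every $n\ge Kp^6$ in that class, every optimal design satisfies*

$$
\frac{s}{M_\varepsilon}\le\operatorname{sd}(X)\le M_\varepsilon s,\qquad \frac{ps^2}{M_\varepsilon}\le L(X)\le M_\varepsilon ps^2,
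$$

*and every design satisfying NB1 has $L\ge p^2/M_\varepsilon$.*

Table 1 summarizes the three regimes. By Proposition 2, its last column applies to the minimizers of $\Phi_{\rm BCD}$, however the positive weights are tuned.

**Table 1.** Optimal designs under (2). The last two rows give typical orders.

| Range of $k$ | $\operatorname{sd}(X)$ | Loss under NB1 divided by optimal loss |
|---|---|---|
| $\gamma>0$ (roughly $k<\sqrt{p/2}$) | below $1$ | $1$ is attained |
| $\sqrt p\le k\le p^{2/3}$ | $p/k$ | at least of order $k^2/p$ |
| $p^{2/3}\le k\le p/2$ | $p^{1/3}$ | at least of order $p^{1/3}$ |

## 5 Discussion

For large run sizes, the two summaries of Xie et al. (2026) are the right ones for D- and A-optimality. Penalizing both is correct only when $k$ is below about $\sqrt{p/2}$. Beyond that point, $V_2$ alone already penalizes unequal replication more than the statistical criteria do, as (3) and (A.2) show. Replacing (1) by (4) changes one coefficient in their coordinate-exchange algorithm and requires no tuning.

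These results identify optimal designs and compare their losses relative to perfect balance. They do not say that nearly balanced designs are inefficient, since under (2) those designs have efficiency very close to one. Only Theorem 2 applies at small run sizes, and it does not assert that $X^+$ is itself optimal.

Two questions remain. The exponent in (2) is unlikely to be sharp, and it would be useful to know the smallest $n$ for which Table 1 holds. Also, the bounds of Theorem 5 on $\operatorname{sd}(X)$ do not match when $\psi$ is much larger than $p^{2/3}$.

---

# Supplementary Materials

## A.1 Proof of Proposition 1

We draw a random design, correct its replications, and then correct its concurrences. Runs are identified with their sets of active factors.

**The random design.** Generate independently $\lfloor n/4\rfloor$ *couples* of runs and $n-2\lfloor n/4\rfloor$ *single* runs.

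- For a single, choose a uniform label $(i,j)$ of distinct factors and a uniform $(k-1)$-set $T$ avoiding them. The run is $T\cup\{i\}$. Switching it gives $T\cup\{j\}$.
- For a couple, choose a uniform label $(i,j,u,v)$ of distinct factors and a uniform $(k-2)$-set $T$ avoiding them. The runs are $T\cup\{i,j\}$ and $T\cup\{u,v\}$. Switching them gives $T\cup\{i,v\}$ and $T\cup\{j,u\}$.

Switching a couple preserves the replications. It adds
$$F_{ijuv}=e_{iv}+e_{ju}-e_{ij}-e_{uv}$$
to the concurrence vector, whose coordinates are indexed by unordered pairs.

Each run is marginally uniform, so $\mathbb E X^\top X=\Lambda_0$, and each entry has variance at most $n$. By Markov's inequality, with probability at least $1/2$ we have both
$$\|X^\top X-\Lambda_0\|_F^2\le4p^2n,\qquad V_1(X)\le4pn .$$
The number of occurrences of a label is binomial. Its mean is at least $n/(2p^2)$ for singles and $n/(5p^4)$ for couples. By Chernoff's bound and (2), with probability greater than $1/2$ every label occurs at least half this often.

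Fix an outcome with all these properties. Every entry of $\Lambda-X^\top X$ is then at most $3p\sqrt n$ in absolute value. So is the sum of the absolute values of its diagonal entries.

**Replications.** While the diagonals differ, switch an unused single whose label $(i,j)$ has $i$ over-replicated and $j$ under-replicated. This takes at most $2p\sqrt n\le n/(4p^2)$ switches, so no label runs out. Each switch changes each entry by at most one. Now $Z=\Lambda-X^\top X$ has zero diagonal, zero row sums and $|Z_{ij}|\le5p\sqrt n$.

**Concurrences.** Regard $Z$ as a vector indexed by pairs. Summing over all couple labels, the $ij$ coordinate of $\sum\langle Z,F\rangle F$ is

$$
8\sum_{(u,v)}(Z_{ij}+Z_{uv}-Z_{iv}-Z_{ju})=8\{(p-2)(p-3)+2+2(p-3)\}Z_{ij}=8(p-1)(p-2)Z_{ij}.
$$

Here $u,v$ are distinct factors outside $\{i,j\}$, and we used the zero row sums. Since $F_{ivuj}=-F_{ijuv}$, we may keep only the positive terms and double them. Thus $Z=\sum y_FF$, with one coefficient for each label and

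$$
0\le y_F\le Y:=\Big\lceil\frac{5p\sqrt n}{(p-1)(p-2)}\Big\rceil .
$$

Take a vertex $y$ of the polytope of all such representations. At most $\binom p2$ of its coordinates lie strictly between $0$ and $Y$. Hence $Z'=Z-\sum\lfloor y_F\rfloor F$ is an integer vector with zero row sums and $\ell_1$ norm at most $2p^2$.

Subtract $Z'_{ij}F_{1ij2}$ for all $3\le i<j$. The result $Z''$ is supported on pairs meeting $\{1,2\}$ and has $\ell_1$ norm at most $6p^2$. It satisfies $Z''_{1j}=-Z''_{2j}$ for $j\ge3$. Next subtract $Z''_{2j}F_{1j23}$ for all $j\ge4$. What remains is supported on the triangle $\{1,2,3\}$ and has zero row sums, so it vanishes.

We have written $Z$ as a sum of vectors $F$ in which each label is used at most $Y+8p^2$ times. By (2) this is at most $n/(10p^4)$, so the required couples are available. Switching them gives $X^\top X=\Lambda$. $\square$

## A.2 Proofs of Lemmas 1 and 2

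**Proof of Lemma 1.** For a pair $e=\{i,j\}$ put $t_e=m_i+m_j$. The polytope

$$
\Big\{y:\ \lfloor t_e\rfloor\le y_e\le\lfloor t_e\rfloor+1,\ \ \sum_{e\ni i}y_e=(k-1)r_i\Big\}
$$

contains $t$. Let $\ell_e$ be the affine function that agrees with $(y_e-t_e)^2$ at both ends of the interval for $y_e$. Then $\ell_e\ge0$ on that interval and $\ell_e(t_e)\le\|t_e\|$. So some vertex $y$ has $\sum_e\ell_e(y_e)\le\sum_e\|t_e\|$.

We use the standard half-integrality argument (Balinski, 1965). In the graph of non-integer coordinates of $y$, no factor has degree one, because the prescribed sums are integers. The incidence vectors of its edges are linearly independent, because $y$ is a vertex. Each nontrivial component is therefore an odd cycle. Consecutive fractional parts on such a cycle sum to one, so all equal $1/2$.

Round down and up alternately along each cycle, starting and ending downward. All prescribed sums are then met, except that one factor on each cycle is short by one. The number of these factors is even, because $\sum_i(k-1)r_i=nk(k-1)$ is even. Match them in pairs and add one to each matched pair. The result is a pattern.

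There are at most $p$ cycle edges, each with $\rho_e^2\le1$, and at most $p/6$ matched pairs, each with $\rho_e^2\le4$. On all other pairs $\rho_e^2=\ell_e(y_e)$. Hence $R/2\le\sum_e\|t_e\|+2p$. $\square$

**Proof of Lemma 2.** Choose $u$ with $\sum_{j\ne u}\rho_{uj}^2\le R/p$. For distinct $v,w\ne u$ we have $2m_u\equiv\rho_{vw}-\rho_{uv}-\rho_{uw}\pmod1$. Averaging over $(v,w)$ and using $p\ge4$ gives

$$
\|2m_u\|^2\le3\Big(\frac{2R}{p(p-1)}+\frac R{(p-1)(p-2)}\Big)\le\frac{16R}{p^2}.
$$

So there are $\tau\in\{0,\frac12\}$ and $\epsilon_u$ with $m_u-\epsilon_u\in\tau+\mathbb Z$ and $\epsilon_u^2\le4R/p^2$. For $i\ne u$ put $\epsilon_i=-\rho_{ui}-\epsilon_u$. Then
$$m_i-\epsilon_i=\lambda_{ui}-(m_u-\epsilon_u)\in\tau+\mathbb Z,\qquad \sum_i\epsilon_i^2\le\frac{2R}p+2p\epsilon_u^2\le\frac{10R}p .$$

The numbers $z_{ij}=\rho_{ij}+\epsilon_i+\epsilon_j$ are integers, with row sums $d_i=(p-2)\epsilon_i+\sum_j\epsilon_j$. Since $\rho$ has zero row sums,

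$$
\sum_i|d_i|\le\sum_{i\ne j}z_{ij}^2=R+\sum_{i\ne j}(\epsilon_i+\epsilon_j)^2\le41R .
$$

Also $\sum_id_i=(2p-2)\sum_j\epsilon_j$, so
$$(p-2)\sum_i|\epsilon_i|\le\Big(1+\frac p{2p-2}\Big)41R\le\frac{205}3R .$$
Finally, $\|2m_i\|\le2|\epsilon_i|$ and $p\le2(p-2)$ give $p\sum_i\|2m_i\|\le300R$. $\square$

## A.3 Proof of Proposition 2

Take a pattern that minimizes $V_2$ and, subject to this, $V_1$. Suppose that $r_i\ge r_j+2$. The off-diagonal sums of rows $i$ and $j$ then differ by at least $2(k-1)$.

Repeat the following step $k-1$ times: choose $u\notin\{i,j\}$ with $\lambda_{iu}>\lambda_{ju}$, and move one unit from $\lambda_{iu}$ to $\lambda_{ju}$. Such a $u$ exists because the row sums differ by at least two before each step. No step increases $V_2$. Replacing $(r_i,r_j)$ by $(r_i-1,r_j+1)$ then gives a pattern with smaller $V_1$, a contradiction.

The chosen pattern therefore satisfies NB1. By (3) it minimizes $R$ among such patterns, so Lemma 1 gives $R\le\frac32p^2$. Thus $|\lambda_{ij}-\bar\lambda|\le p+1$ and $|b_i|<1$, and Proposition 1 realizes the pattern. $\square$

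## A.4 Proof of Theorem 1

Let $P=I-J/p$ and $\Delta=\Lambda-\Lambda_0$. Since $\Delta\mathbf 1=kb$ and $\mathbf 1^\top b=0$,
$$\|P\Delta P\|_F^2=2V_2+(1-2k^2/p)V_1 .$$
Put $a_D=2\delta/n$ and $a_A=\delta/n$. The identity $\delta/n=k^2/p-\beta$ shows that $\gamma=1-2k^2/p+a$. Hence

$$
Q=\|P\Delta P\|_F^2+aV_1 . \tag{A.1}
$$

Using (3) instead gives

$$
Q=R+cV_1,\qquad c=\frac{(p-2k)^2}{p(p-2)}+a\in\Big[\frac14,\,2\Big]. \tag{A.2}
$$

The lower bound holds because $c\ge(1-2y)^2+y(1-y)$ with $y=k/p$.

Any two values of $Q$ differ by an integer multiple of $1/\{p(p-1)\}$, and $Q\ge0$. So $Q^*$ is attained. Applying Lemma 1 to an NB1 vector shows that $Q^*\le2p^2$.

**Lemma 3.** *Assume (2). If a design has $\min(L,Q)\le3p^2$, then $|L-Q|<1/(2p^2)$. In particular, every design has $L\ge\min(3p^2,\,Q-1)$.*

*Proof.* Let $E=C-\delta P=P\Delta P-bb^\top/n$ and $u_i=\mu_i/\delta-1$. Then $\delta\sum_iu_i=-V_1/n$ and $\delta^2\sum_iu_i^2=\|E\|_F^2$. Therefore

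$$
L=\delta^2\sum_ih(u_i)+aV_1,\qquad h_D(u)=2\{u-\log(1+u)\},\quad h_A(u)=\frac{u^2}{1+u}. \tag{A.3}
$$

Both functions satisfy $h(u)\ge u^2/(1+|u|)$ for $u>-1$, and $|h(u)-u^2|\le2|u|^3$ for $|u|\le\frac12$. Also $\delta\ge n/p\ge Kp^5$.

Each of $L$ and $Q$ is at least $\delta V_1/n$, so
$$\|E-P\Delta P\|_F=V_1/n\le3p^2/\delta .$$
If $Q\le3p^2$, then (A.1) gives $\|E\|_F=O(p)$. If $L\le3p^2$, then (A.3) gives $\|E\|_F^2/(1+\|E\|_F/\delta)\le3p^2$, and again $\|E\|_F=O(p)$.

Comparing (A.1) with (A.3) now yields $|L-Q|=O(p^3/\delta)=O(K^{-1}p^{-2})$. The implied constants are absolute, so the claim holds for large $K$. $\square$

By (A.2), a pattern attaining $Q^*$ has $|b_i|\le3p$ and $|\rho_{ij}|\le p$. Thus $|\lambda_{ij}-\bar\lambda|\le4p$, and Proposition 1 realizes it. By Lemma 3, an optimal design $X$ therefore has $L(X)<Q^*+1/(2p^2)$. Applying Lemma 3 to $X$ gives $Q(X)<Q^*+p^{-2}$. The spacing of the values of $Q$ forces $Q(X)=Q^*$, and Lemma 3 gives the bound on $|L(X)-Q^*|$. $\square$

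## A.5 Proof of Theorem 2

We bound a determinant through the first two moments of a spectrum, in the manner of Cheng (1978). To reach the exact threshold we also need the following bound on the extreme eigenvalues.

**Lemma 4.** *Let $M$ be a symmetric integer matrix with row sums at most $k$, and put $\eta=\sum_{i,j}M_{ij}(M_{ij}-1)\ge0$. Every eigenvalue $\nu$ of $M$ satisfies $\nu^2\le k^2+2\eta$.*

*Proof.* Let $v$ be a unit eigenvector, $t_{ij}=\nu v_iv_j$ and $y_i=\min(1,|\nu|v_i^2)$. We claim that every integer $d$ satisfies

$$
(d-t_{ij})^2+d(d-1)\ \ge\ d(1-y_i)(1-y_j)+(1-d)y_iy_j .
$$

- If $d\ge2$, the right side is at most $d\le d(d-1)$.
- If $d\le-1$, it is at most $1-d\le d(d-1)$.
- If $d=0$, the claim reads $t_{ij}^2\ge y_iy_j$, which holds.
- If $d=1$, the right side vanishes unless $y_i,y_j<1$. In that case $(1-t_{ij})^2\ge(1-\sqrt{y_iy_j})^2\ge(1-y_i)(1-y_j)$.

The right side equals $d(1-y_i-y_j)+y_iy_j$. Take $d=M_{ij}$ and sum over all $i,j$. With $S=\sum_{i,j}M_{ij}$ and $Y=\sum_iy_i$, we obtain
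$$S+2\eta-\nu^2\ge S-2kY+Y^2\ge S-k^2 .\qquad\square$$

**Reduction to a spectrum.** Because $X\mathbf 1=k\mathbf 1$, taking the Schur complement of the direction $\mathbf 1$ gives $\det X^\top X=(nk^2/p)\prod_i\mu_i$. It suffices to compare these determinants, and we may assume that they are nonzero.

Let $\Gamma$ be the Gram matrix of the BIBD and put $\delta_0=n_0k(p-k)/\{p(p-1)\}$. Then
$$\Gamma\succeq\delta_0I,\qquad \Gamma^{-1}=\delta_0^{-1}(I-\beta k^{-2}J).$$
Set $z=(k-\beta)/\delta_0=p/n_0$ and $w=\beta/\delta_0$. Fisher's inequality gives $z\le1$. The hypotheses give $\frac12\le\beta<\frac k2$, so $w<z$.

For a design with $n_0+2$ runs, let $M=X^\top X-\Gamma$, and let $u_i>-1$ be the eigenvalues of $\Gamma^{-1/2}M\Gamma^{-1/2}$. Since $\operatorname{tr}M=2k$ and $\mathbf 1^\top M\mathbf 1=2k^2$, we have $\sum_iu_i=2z$. With $g(u)=u-\log(1+u)$,

$$
\log\det X^\top X=\log\det\Gamma+2z-\sum_ig(u_i). \tag{A.4}
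$$

**Designs satisfying NB1.** Here $M\mathbf 1=k\mathbf 1_U$ for a set $U$ of $2k$ factors. Put $A=(z+w)^2$, $B=(z-w)^2$ and $t=\eta/\delta_0^2$. Since $\|M\|_F^2=2k^2+\eta$,

$$
\sum_iu_i^2=\frac{\|M\|_F^2-4k\beta+4\beta^2}{\delta_0^2}=A+B+t .
$$

Lemma 4 gives $u_i^2\le A+2t$ for every $i$.

The function $G(s)=g(\sqrt s)$ has $G(0)=0$ and $G'(s)=1/\{2(1+\sqrt s)\}$. It is therefore increasing, concave and subadditive. Also $g(u)\ge G(u^2)$ for all $u>-1$.

If $t\ge B$, subadditivity gives $\sum_ig(u_i)\ge G(A+2B)$. If $t<B$, the vector $(u_i^2)$ is majorized by $(A+2t,B-t,0,\dots,0)$, so $\sum_ig(u_i)\ge G(A+2t)+G(B-t)$. This bound is concave in $t\in[0,B]$ and is smallest at an endpoint. In both cases,

$$
\sum_ig(u_i)\ge\min\{g(z+w)+g(z-w),\ G(A+2B)\}. \tag{A.5}
$$

**The design $X^+$.** Let $j=\lfloor\beta+\frac12\rfloor\ge1$. Some factor is in both new runs and some factor is in neither, so NB1 fails. The nonzero $u_i$ are $z\pm e$, where $e=|j-\beta|/\delta_0$.

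We have $e\le w$, strictly if $\beta>\frac12$. Since $g$ is strictly convex, $g(z+e)+g(z-e)$ is at most the first term in (A.5), and is strictly smaller if $p<k^2+(k-1)^2$.

For the second term, note that $e\le z/3$. Indeed, $k-\beta\ge\frac32$ unless $(p,k)=(4,2)$, and in that case $e=z/4$. Also
$$A+2B=\tfrac83z^2+3(w-z/3)^2 .$$
With $\alpha=\sqrt{8/3}$, it is thus enough to show that

$$
H(z)=g(\alpha z)-g(4z/3)-g(2z/3)>0\qquad(0<z\le1).
$$

The expression

$$
\frac{1+\alpha z}{z}H'(z)=\frac83-\frac{16}9\cdot\frac{1+\alpha z}{1+4z/3}-\frac49\cdot\frac{1+\alpha z}{1+2z/3}
$$

is positive near zero and is decreasing. So $H$ first increases and then possibly decreases. Since $H(0)=0$ and
$$H(1)=\alpha-\log(1+\alpha)-2+\log(35/9)>0.02,$$
the claim follows. Equation (A.4) completes the proof. $\square$

## A.6 Proof of Theorem 3

We have
$$(p-1)\gamma_D=p-p_D,\qquad p(p-1)\gamma_A=p(p-p_A-1)+k^2 .$$
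By (4), $\gamma_A$ increases with $p$. It is negative at $p_A$ and positive at $p_A+1$. Hence (a) is equivalent to $\gamma>0$, and $\gamma_A$ is never zero.

If $\gamma>0$, then $Q$ is an instance of (1), so Theorem 1 and Proposition 2 give (c). Proposition 2 also shows that (c) implies (b).

Suppose that $\gamma<0$, and take $n\equiv2\pmod{p(p-1)}$ satisfying (2). The matrix $\Lambda_0$ for $n-2$ runs is integral. Add to it the counts of two runs that share exactly one factor. The resulting pattern violates NB1. Its concurrences take two adjacent values, so it minimizes $V_2$. It therefore has smaller $Q$ than every NB1 pattern, and by Theorem 1 no optimal design satisfies NB1.

If $\gamma_D=0$, apply Theorem 2 to any number of copies of the design consisting of all $k$-subsets. If a D-optimal design satisfies NB1, then $X^+$ is also D-optimal. In either case some D-optimal design violates NB1, so (b) fails. $\square$

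## A.7 Proof of Theorem 4

**Part (i).** Let $\bar d=\theta(p-1)$ and $t=\lfloor\bar d/\{3(k-1)\}\rfloor-1$. It suffices to prove $\operatorname{sd}(X)\ge t$. We may assume $t\ge1$, so that $\bar d\ge6$.

Start with an NB1 vector. Add $t$ to its $\lfloor p/2\rfloor$ largest entries and subtract $t$ from its $\lfloor p/2\rfloor$ smallest. The new vector $r$ has $V_1\ge(p-1)t^2$ and $|b_i|\le t+1$.

Write $\bar\lambda=\kappa+\omega\theta$ with $\kappa\in\mathbb Z$ and $\omega=\pm1$. The integers

$$
d_i=\omega\{(k-1)r_i-\kappa(p-1)\}=\bar d+\omega(k-1)b_i
$$

have even sum and lie in $[2\bar d/3,\,4\bar d/3]$.

Zverovich and Zverovich (1992) proved that $p$ positive integers with even sum are the degrees of a simple graph whenever $p\ge(d_{\max}+d_{\min}+1)^2/(4d_{\min})$. Here the right side is at most
$$\frac{3(2\bar d+1)^2}{8\bar d}\le2\bar d+1\le p .$$
Take such a graph, and put $\lambda_{ij}=\kappa+\omega$ on its edges and $\lambda_{ij}=\kappa$ elsewhere. This gives a pattern $\Lambda$ with diagonal $r$. It minimizes $V_2$, since its concurrences take two adjacent values.

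Theorem 1 gives $Q(X)\le Q(\Lambda)$. As $V_2(X)\ge V_2(\Lambda)$ and $\gamma<0$, we conclude that $V_1(X)\ge V_1(\Lambda)\ge(p-1)t^2$.

For part (ii) and for Theorem 5 we use the following construction.

**Lemma 5.** *Let $r^-\le\bar r\le r^+$ be integers with $\|m(r^\pm)-\tau\|\le e$ for a common $\tau\in\{0,\frac12\}$. Then, with $c$ as in (A.2),*
$$Q^*\le2p^2e+5p+cp(r^+-\bar r)(\bar r-r^-).$$

*Proof.* Choose integers $r_i\in[r^-,r^+]$ with sum $nk$, with all but at most one equal to an endpoint. From $\sum_i(r^+-r_i)(r_i-r^-)\ge0$ we get $V_1\le p(r^+-\bar r)(\bar r-r^-)$. Also
$$\sum_{i\ne j}\|m_i+m_j\|\le2p\sum_i\|m_i-\tau\|\le2p^2e+p .$$
Now apply Lemma 1 and (A.2). $\square$

**Part (ii).** In this regime $\xi\sim k/p$, $c\to1$, $p\xi^3\to0$ and $p\xi^2\to\infty$. Put $v=\frac\theta2(1-\frac\theta2)$.

For the upper bound, choose $\tau\in\{0,\frac12\}$ with $\|\bar\lambda/2-\tau\|=\theta/2$. Two consecutive points of $\tau+\mathbb Z$ enclose $\bar\lambda/2$, at distances $\theta/2$ and $1-\theta/2$. Round their preimages under $m$ outward to integers $r^\pm$. Lemma 5 with $e=\xi$ gives

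$$
Q^*\le\{v+o(1)\}\,p/\xi^2 . \tag{A.6}
$$

For the lower bound, $X$ has $R\le Q^*$ by Theorem 1. The numbers in Lemma 2 therefore satisfy
$$p^{-1}\sum_i\epsilon_i^2=O\{1/(p\xi^2)\}=o(1).$$
The values $m_i-\epsilon_i$ all lie in $\mathbb Z$ or all lie in $\frac12+\mathbb Z$. Their mean is $\bar\lambda/2+o(1)$, whose distance from that set is some $\phi\in[\theta/2-o(1),\frac12]$. Their variance is therefore at least $\phi(1-\phi)\ge v-o(1)$.

The variance of the $m_i$ is $\xi^2V_1/p$. By the triangle inequality for standard deviations, it is also at least $v-o(1)$. Together with $cV_1\le Q^*$, (A.6) and Theorem 1, this proves both asymptotic formulas.

Finally, integrality of the concurrences gives $2V_2\ge p(p-1)\theta(1-\theta)$ for every design. Under NB1 we have $|\gamma|V_1\le kp/4=o(p^2)$. Lemma 3 gives the last assertion. $\square$

## A.8 Proof of Theorem 5

A convergent $\ell/q$ of $\xi$ is in lowest terms and satisfies $|\xi-\ell/q|\le1/(qq')$, where $q'>q$ is the next denominator. We take $q'=\infty$ if $\xi=\ell/q$.

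**Part (i).** Over any $q$ consecutive integers $r$, the values $m(r)$ lie, modulo one, within $1/q$ of the respective points of a coset of $q^{-1}\mathbb Z$. Hence one of them has $\|m(r)\|\le2/q$. Choose such integers $r^-\in(\bar r-q,\bar r]$ and $r^+\in(\bar r,\bar r+q]$. Lemma 5 gives $Q^*\le4p^2/q+5p+2pq^2$. Minimizing over $q$,

$$
Q^*\le7p\psi . \tag{A.7}
$$

Both assertions follow from Theorem 1 and $V_1(X)\le4Q^*$.

**Part (ii).** Put $j_i=r_i-\lfloor\bar r\rfloor$ and $\zeta=\bar\lambda-2\xi(\bar r-\lfloor\bar r\rfloor)$. Then $|j_i-b_i|<1$ and $2m_i=\zeta+2\xi j_i$. By Lemma 2 and (A.2), every design satisfies

$$
Q\ge\sum_i\Big(\frac p{300}\|\zeta+2\xi j_i\|+\frac{b_i^2}4\Big). \tag{A.8}
$$

Modulo one, $\zeta$ and $\bar\lambda$ depend only on $n$ modulo $p(p-1)$. Replacing $n$ by $n+p$ adds $\beta$ to both. By the divisor condition, $\beta$ has order at least $\sqrt p/2$ in $\mathbb R/\mathbb Z$. So an arc of length $y$ contains $\zeta$ for a proportion at most $y+2/\sqrt p$ of the residue classes. The same holds for $\bar\lambda$.

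Let $q\le p^{1/3}<q'$ be consecutive denominators. We may assume $\varepsilon<1$. Put $B=\varepsilon p/(3000\psi)\le p^{1/3}$. Discard the classes for which any of the following holds.

1. One of $\|\bar\lambda\|$, $\|\zeta\|$ and $\|\zeta+2\xi\|$ is less than $\varepsilon$.
2. The number $\zeta$ is within $3\varepsilon/q$ of a multiple of $1/q$.
3. We have $B\ge2$, and $\|\zeta+2\xi j\|<\varepsilon/B$ for some integer $j$ with $|j|\le B$.

The discarded proportion is at most $17\varepsilon+O(p^{-1/6})$, which suffices after rescaling $\varepsilon$. Consider a remaining class.

By the first exclusion, $\theta\ge\varepsilon$. Under NB1 every $j_i$ is $0$ or $1$, so (A.8) gives $Q\ge\varepsilon p^2/300$. Lemma 3 turns this into the stated bound on $L$.

By the second exclusion, $\|\zeta+2\xi j\|\ge\varepsilon/q$ whenever $|j|\le\varepsilon q'$. If instead $|j_i|>\varepsilon q'$, then $|b_i|\ge\varepsilon q'/2$ for large $p$. Each term of (A.8) is therefore at least
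$$\min\Big(\frac{\varepsilon p}{300q},\ \frac{\varepsilon^2q'^2}{16}\Big).$$
The choice of $q$ and $q'$ gives

$$
\psi\le2\min(p/q,\ q'^2). \tag{A.9}
$$

Hence $Q(X)\ge\varepsilon^2p\psi/600$, and Theorem 1 gives the lower bound on $L(X)$.

It remains to show that $\operatorname{sd}(X)\ge B/4-1$. This is trivial if $B<2$. Suppose that $B\ge2$ and $\operatorname{sd}(X)\le B/4$. Then at least $3p/4$ factors have $|b_i|\le B/2$, and hence $|j_i|\le B$. The third exclusion and (A.8) give
$$Q(X)\ge\frac{\varepsilon p^2}{400B}=7.5\,p\psi,$$
contradicting (A.7). $\square$

## A.9 Proof of Corollary 1

If the divisor condition fails, then $k$ or $k-1$ is a multiple of a divisor of $p-1$ exceeding $p^{1/4}$. Since $p-1$ has $p^{o(1)}$ divisors, this excludes $o(k_0)$ values of $k$.

Let $\ell/q$ be the convergent of $\xi$ with $q\le p^{1/3}<q'$. We also exclude those $k$ for which $\ell\ge1$ and $q<\varepsilon p^{1/3}$. For such $k$ we have $|q\xi-\ell|\le\frac12$, so $\ell\le2q\xi\le4qk_0/p$. Each pair $(\ell,q)$ confines $\xi$ to an interval of length $2/(qp^{1/3})$, and so accounts for at most $3p^{2/3}/q$ values of $k$. Summing over the pairs, at most $12\varepsilon k_0$ values are excluded.

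For the remaining $k$, either $q\ge\varepsilon p^{1/3}$, or $\ell=0$ and $q'=\lfloor1/\xi\rfloor\le2p/k$. In both cases (A.9) gives $\psi\le8s^2/\varepsilon$. Theorem 5(i) now gives both upper bounds.

Finally, discard the exceptional residue classes of Theorem 5(ii). That theorem gives the bound for NB1 designs. If $s=p^{1/3}$, it also gives
$$\operatorname{sd}(X)\ge c_\varepsilon\varepsilon s/8-1 .$$
If $s=p/k$, note that $k\ge\sqrt p$ implies $\gamma<0$. Theorem 4(i) and $\theta\ge c_\varepsilon$ then give
$$\operatorname{sd}(X)\ge c_\varepsilon s/3-2 .$$
Since $s\ge p^{1/3}\to\infty$, the lower bound on $\operatorname{sd}(X)$ follows. The lower bound on the loss follows from $L(X)\ge V_1(X)/4-1$. The excluded probability is at most $13\varepsilon+o(1)$, and rescaling $\varepsilon$ completes the proof. $\square$
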